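\documentclass[11pt]{article}
\usepackage{amssymb,amsthm,amsmath,xspace,fullpage}

\newcommand{\SAT}{\textsc{Satisfaction}\xspace}
\newcommand{\CLQ}{\textsc{\#Clique}\xspace}
\newcommand{\Sat}{\text{\sc Sat}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\code}[1]{\langle #1\rangle}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Measuring satisfaction in societies formed by blocks:\\ a complexity dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an influence model the actors choose between two alternatives, influence spreads along a directed graph by a threshold rule, and a quota settles the collective decision. Molinero, Riquelme and Serna proved that computing the \emph{satisfaction} of an actor is \#P-hard, and found two families of graphs on which it takes polynomial time.

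We classify all the families obtained from a recursively enumerable class of directed graphs, the \emph{patterns}, by replacing each vertex with a block of actors. The block sizes, the thresholds and the set of players are arbitrary. Assuming $\mathrm{FPT}\neq\#\mathrm{W}[1]$, satisfaction is computable in polynomial time if and only if the patterns have bounded clique-width and bounded \emph{feedback rank}. The latter is the largest rank of the matrix of arcs that end in a strongly connected component. The classification holds for oblivious and non-oblivious models, and also for the Rae index and the Banzhaf value.

Clique-width alone is not the boundary: the problem is \#P-hard on complete multipartite graphs. Under the Exponential Time Hypothesis, the optimal exponent of the running time is $\Theta(r)$ for every strongly connected pattern of large rank $r$.

\smallskip\noindent
\textbf{Keywords} Collective decision-making model. Influence game. Satisfaction measure. Banzhaf value. Clique-width. Counting complexity.
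\end{abstract}

\section{Introduction}

According to the two-step flow theory of communication~\cite{KL55}, most people receive their opinions through a smaller group of opinion leaders. Van den Brink, Rusinowska and Steffen~\cite{BRS11} built a voting model on this idea. They measured the \emph{satisfaction} of an actor by counting the initial decision vectors for which society ends up choosing what that actor wanted. Molinero, Riquelme and Serna~\cite{MRS16} (see also~\cite{MRS19}) carried the measure over to \emph{oblivious} and \emph{non-oblivious influence models}, in which opinions travel through an arbitrary directed graph under the threshold rule~\cite{Gra78}. They identified it with the Rae index, which differs from the Banzhaf value by a known additive term~\cite{DS79}.

The question behind~\cite{MRS16} is which structures of influence allow satisfaction to be computed efficiently. That paper shows \#P-hardness on two layered bipartite graphs, and gives algorithms for \emph{strong hierarchical} graphs and for \emph{stars}. Both tractable families are made of large groups of actors who occupy the same position in the network. Such groups are the blocks of structurally equivalent actors studied in sociology~\cite{LW71}, and the relations among them form a smaller graph that we call a \emph{pattern}.

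In this paper we answer the question for every recursively enumerable class of patterns, when block sizes, individual thresholds and the set of players are unrestricted. Assuming $\mathrm{FPT}\neq\#\mathrm{W}[1]$, there are exactly two sources of hardness (Theorem~\ref{thm:main}). One is large clique-width. The other is large \emph{feedback rank}, the number of linearly independent signals received inside one strongly connected component. When both are bounded, a single polynomial time algorithm applies, and it covers the two families of~\cite{MRS16}. The second parameter draws fine distinctions. A chain of layers, each influencing the next, is tractable, but the problem becomes \#P-hard if the last layer also influences the first.

Earlier structural results on threshold processes mostly concern the selection of a smallest target set. That problem is polynomial for bounded treewidth~\cite{BHLN11}. For bounded clique-width there are algorithms when the number of rounds~\cite{CCGMV14} or the thresholds~\cite{Har18} are bounded. Dvo\v{r}\'ak, Knop and Toufar~\cite{DKT16} proved it W[1]-hard with respect to the number of blocks. Their reduction designs its own pattern, whereas ours must work with whatever patterns the class contains. On the counting side, Banzhaf values of weighted voting games with a fixed number of distinct weights are easy~\cite{AP08}, and so is the expected spread of the independent cascade model on graphs of bounded pathwidth or treewidth~\cite{NN26,Poz26}. Our theorem has the form of the classifications of homomorphism problems by Grohe~\cite{Gro07} and by Dalmau and Jonsson~\cite{DJ04}, where the boundary is given by treewidth.

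The proof has three parts. First, a strongly connected component can test the clauses of a formula one after another, with one wave of influence for each clause. Second, large clique-width yields a grid in a binary matroid, a route taken by Courcelle and Oum~\cite{CO07}. This grid only performs linear algebra modulo $2$, while actors count over the integers. We lift it to the rationals and cancel the resulting error with one diagonal matrix. Third, when both parameters are bounded, the number of ways in which a component reaches a given final state is governed by few integers, and a cut of small rank separates few components. This makes dynamic programming possible.

Section~\ref{sec:prelim} collects the definitions and the results that we quote. Section~\ref{sec:blocks} introduces block influence models and states the dichotomy. Sections~\ref{sec:feedback} and~\ref{sec:width} contain the two hardness proofs, and Section~\ref{sec:alg} the algorithm. We close with some open problems.

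\section{Preliminary concepts}\label{sec:prelim}

Graphs are directed unless we say otherwise. The \emph{matrix} of a graph on $V$ has $A_{vu}=1$ if $(u,v)$ is an arc and $A_{vu}=0$ otherwise. Thus $(Ay)_v$ is the sum of $y$ over the set $P(v)$ of predecessors of $v$. We write $A[R,C]$ for the submatrix with rows $R$ and columns $C$, $\bar U$ for $V\setminus U$, and $[k]$ for $\{1,\dots,k\}$. Vectors are compared coordinatewise. A \emph{component} is a strongly connected component. Ranks are taken over $\QQ$ unless another field is named.

\subsection{Influence models and the satisfaction measure}

An \emph{influence game} $(G,f,q,N)$ consists of a loopless graph $G$ on $n$ \emph{actors}, a positive integer \emph{label} $f(i)$ for each actor, a \emph{quota} $q$, and a set $N\subseteq V(G)$ of \emph{players}. The \emph{spread} $F(X)$ is obtained from $X$ by repeatedly activating every actor $i$ that has at least $f(i)$ active predecessors.

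\begin{definition}[\cite{MRS16}]
For an initial decision vector $x\in\{0,1\}^n$, let $Y=F(\{i\in N\mid x_i=1\})$, $n_i^+=|P(i)\cap Y|$ and $n_i^-=|P(i)\setminus Y|$. In the \emph{oblivious model}, the final decision $c_i$ is $1$ for $i\in Y$ and $0$ otherwise. The \emph{non-oblivious model} keeps this rule for players,\footnote{In the rule for players of the non-oblivious model, \cite{MRS16} writes the spread without intersecting the initial set with $N$. We use the same set $Y$ for all actors, and our algorithm refers to this reading. The two readings agree when no player can be influenced, as in all the instances built by our reductions.} and for $i\notin N$ it sets
\[
c_i=\begin{cases}1&\text{if } n_i^+\ge f(i)>n_i^-,\\ 0&\text{if } n_i^-\ge f(i)>n_i^+,\\ x_i&\text{otherwise.}\end{cases}
\]
The collective decision $C(x)$ is $1$ if $\sum_i c_i\ge q$ and $0$ otherwise. The \emph{satisfaction} of $i$ is $\Sat(i)=|\{x\mid C(x)=x_i\}|$.
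\end{definition}

The \SAT problem asks for $\Sat(i)$, given the game and $i$. All our statements hold for each of the two models. If $x'$ ranges over the decisions of the actors other than $i$, then
\begin{equation}\label{eq:bz}
\Sat(i)=2^{n-1}+\sum_{x'}\bigl(C(x',1)-C(x',0)\bigr).
\end{equation}
Since $C$ is monotonic, $\Sat(i)$ is the Rae index of $i$ and the sum is its Banzhaf value~\cite{DS79,MRS16}. Our results therefore apply to these two indices as well.

\subsection{Width parameters}

A \emph{decomposition} of a finite set $V$ is a tree of maximum degree three whose leaves are the elements of $V$. Each edge of the tree gives a cut $(U,\bar U)$. The \emph{branch-width} of a symmetric set function $\rho$ is the minimum, over decompositions, of the largest value $\rho(U)$ on these cuts. For a graph $H$ with matrix $A$, put
\[
\rho(U)=\rk A[U,\bar U]+\rk A[\bar U,U],
\]
and let $\rho_2$ be the same expression over $\FF_2$. Their branch-widths are denoted by $w(H)$ and $w_2(H)$. Loops affect neither. A $0/1$ matrix of binary rank $t$ has at most $2^t$ distinct rows, so $w_2\le w\le 2^{w_2+1}$. The branch-width of a matroid on $E$ is that of $\lambda(X)=\rk(X)+\rk(E\setminus X)-\rk(E)$. We use three known results.
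\begin{description}
\item[(W1)] A class of directed graphs has bounded clique-width if and only if $w_2$, the \emph{bi-rank-width}, is bounded on it~\cite{KR13}. We need no other property of clique-width.
\item[(W2)] If an integer-valued symmetric submodular function that vanishes on $\emptyset$, such as $\rho$, has branch-width at most $w$, where $w\ge1$, then a decomposition of width at most $w$ can be found in time $|V|^{O(w)}$~\cite{OS07}.
\item[(W3)] For every $\ell$, each binary matroid of large enough branch-width has the cycle matroid of the $\ell\times\ell$ grid as a minor~\cite{GGW07}.
\end{description}

\subsection{Counting cliques}

Our reductions start from the multicolored form of clique counting.
\begin{quote}
\CLQ\\
Instance: Integers $k\ge2$ and $d$, and relations $R_{ij}\subseteq[d]^2$ for $1\le i<j\le k$.\\
Output: The number of $\theta\in[d]^k$ with $(\theta_i,\theta_j)\in R_{ij}$ for all $i<j$.
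\end{quote}
It is $\#\mathrm{W}[1]$-complete with parameter $k$~\cite{FG04}. The hypothesis $\mathrm{FPT}\ne\#\mathrm{W}[1]$ says that it cannot be solved in time $g(k)d^{O(1)}$ with $g$ computable. The Exponential Time Hypothesis (ETH)~\cite{IPZ01} gives an $\varepsilon>0$ such that, for every large fixed $k$, it cannot be solved in time $O(d^{\varepsilon k})$. To see this, divide the vertices of a $3$-coloring instance into $k$ equal groups and let $\theta_i$ be the coloring of group $i$.

\section{Block influence models}\label{sec:blocks}

In this section we define the families that we classify. We then prove a lemma that lets both reductions work with blocks instead of individual actors.

\begin{definition}
A \emph{pattern} is a graph $H$ in which loops are allowed. A loopless graph $G$ is a \emph{society of $H$} if its actors can be partitioned into nonempty \emph{blocks}, one for each vertex of $H$, so that distinct actors $i,j$ in the blocks of $u,v$ satisfy $(i,j)\in E(G)$ if and only if $(u,v)\in E(H)$.
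\end{definition}

A block is a clique if its vertex has a loop, and an independent set otherwise. Each class $\cH$ of patterns gives the following problem.
\begin{quote}
\textsc{Satisfaction}$(\cH)$\\
Instance: An influence game on a society of some $H\in\cH$, and an actor $i$.\\
Output: $\Sat(i)$.
\end{quote}
This includes \SAT on any class of loopless graphs that is closed under adding a nonadjacent copy of an actor, since such a class equals its own class of societies.

\begin{definition}
The \emph{feedback rank} of a pattern $H$ with vertex set $V$ and matrix $A$ is $r(H)=\max_Q\rk A[Q,V]$, where $Q$ ranges over the components of $H$.
\end{definition}

\begin{example}
Acyclic patterns have feedback rank at most $1$. The strong hierarchical graphs of~\cite{MRS16} are built from isolated vertices by disjoint unions and by joining all the current sinks to a new layer. They are acyclic and have clique-width at most $3$. The stars of~\cite{MRS16} are societies of patterns with at most five vertices.
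\end{example}

\begin{example}
Directed cycles and loopless complete graphs have bounded clique-width, but their feedback rank equals their order. Arcs coming from outside a component also matter. A center joined in both directions to $v_1,\dots,v_\ell$ has feedback rank $2$. Giving each $v_j$ a private leader raises it to $\ell+1$.
\end{example}

\begin{theorem}\label{thm:main}
Let $\cH$ be a recursively enumerable class of patterns.
\begin{enumerate}
\item If $\cH$ has bounded clique-width and bounded feedback rank, then \textup{\textsc{Satisfaction}}$(\cH)$ is polynomial time solvable, even if the pattern is not given.
\item Otherwise it is $\#\mathrm{W}[1]$-hard under Turing fpt-reductions, even if the pattern is given and its order is the parameter. In particular, it is not polynomial time solvable unless $\mathrm{FPT}=\#\mathrm{W}[1]$.
\end{enumerate}
\end{theorem}

The proof is completed in Section~\ref{sec:alg}. Until that section, $V$ and $A$ are the vertex set and the matrix of a pattern $H$.

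\begin{definition}
An \emph{aggregated model} on $H$ gives each $v\in V$ a number $m_v\in\NN$ and a bounded nondecreasing function $\varphi_v:\NN\to\NN$ with $\varphi_v(0)=0$. Its \emph{size} is $L=1+\sum_v(m_v+\max\varphi_v)$. For an integer vector $0\le\xi\le m$, let $y\in\NN^V$ be the least solution of
\[
y_v=\xi_v+\varphi_v\bigl((Ay)_v\bigr)\qquad(v\in V),
\]
and put $a(\xi)=\sum_v\xi_v$ and $b(\xi)=\sum_v(y_v-\xi_v)$. The \emph{weight} of $\xi$ is $\binom m\xi=\prod_v\binom{m_v}{\xi_v}$.

For an odd prime $p$, the model is \emph{$p$-separated} by an integer $B$ if the vectors whose weight is not divisible by $p$ either all satisfy $B\mid a(\xi)$ and $b(\xi)<B$, or all satisfy $B\mid b(\xi)$ and $a(\xi)<B$.
\end{definition}

The next proof cancels unwanted terms modulo $p$ by taking $p$ copies of each actor, a standard device in modular counting (see, e.g.,~\cite{FJ15}).

\begin{lemma}\label{lem:agg}
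Given $p$, $B$ and an aggregated model on $H$ that is $p$-separated by $B$, all the numbers
\[
E_b=\sum_{\xi:\,b(\xi)=b}\binom m\xi \bmod p
\]
can be computed in time polynomial in $p$, $L$ and $|V|$ with an oracle for \SAT on societies of $H$.
\end{lemma}

\begin{proof}
We may assume that $\varphi_v=0$ when $v$ has no predecessor. Let $n$ be the total number of the following actors. The block of $v$ contains
\begin{itemize}
\item $pm_v$ players with label $n$;
\item for each $\tau\in[L]$, $p(\varphi_v(\tau)-\varphi_v(\tau-1))$ non-players with label $p\tau$, the \emph{responders};
\item $pL$ non-players with label $n$, the \emph{idle} actors.
\end{itemize}
One block receives an additional player $i_0$ with label $n$. Only responders can be activated by others.

Apply~\eqref{eq:bz} to $i_0$, and group the terms by the number $j_v$ of other players of each block who choose $1$. These players are interchangeable. Modulo $p$, the coefficient $\binom{pm_v}{j_v}$ equals $\binom{m_v}{\xi_v}$ if $j_v=p\xi_v$, and it vanishes if $p\nmid j_v$. So we only need the terms with $j=p\xi$.

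Fix such a term, and put $y^0=\xi$ and $y^{t+1}_v=\xi_v+\varphi_v((Ay^t)_v)$. After $t$ steps the block of $v$ has exactly $py_v^t$ active actors other than $i_0$. Indeed, by induction, an inactive responder of this block then sees $p(Ay^t)_v$ or $p(Ay^t)_v+1$ active predecessors, and its label is a multiple of $p$. Hence $pb(\xi)$ responders become active, and they are the same for both choices of $i_0$.

In the non-oblivious model, an idle actor keeps its initial decision. A responder $i$ has $n_i^-\ge pL\ge f(i)$, so it keeps its initial decision if it is active and decides $0$ otherwise. In both models, then, the term equals $1$ if exactly $q-1$ of the other actors finally decide $1$, and it equals $0$ otherwise. Querying $q=1,\dots,n$ gives the polynomial
\[
\Pi(z)\sum_\xi\binom m\xi z^{pa(\xi)}u^{pb(\xi)}\in\FF_p[z].
\]
With $n_1$ responders and $n_2$ idle actors, we have $u=z$ and $\Pi=2^{n_1+n_2}$ in the oblivious model, and $u=(1+z)/2$ and $\Pi=2^{n_1}(1+z)^{n_2}$ in the other one.

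Divide by $\Pi$. Among the pairs $(a,b)$ allowed by the separation, $a+b$ determines $(a,b)$. So the polynomials $z^{pa}u^{pb}$ have distinct degrees, and a triangular system gives their coefficients. Summing these over $a$ gives $E_b$.
\end{proof}

We say that \emph{$H$ counts $k$-cliques} if the instances of \CLQ with parameter $k$ can be solved in time $g(H)d^{O(1)}$ with an oracle for \SAT on societies of $H$. In each use of this phrase, the algorithm, the computable function $g$ and the exponent do not depend on $H$ or $k$.

It suffices to find the answer modulo any prime $p>\Gamma d$ in time $g(H)p^{O(1)}$, where the integer $\Gamma\ge2$ is computable from $H$. By Bertrand's postulate there are $k$ such primes up to $2^k\Gamma d$, and their product exceeds $d^k$.

\section{The hardness of feedback}\label{sec:feedback}

We first show that any component with at least two vertices can evaluate a monotone formula in the signals that it receives. Fix such a component $Q$, a vector $m\in\NN^V$ and an integer $B>\sum_vm_v$. A \emph{clause} is a condition on $\xi$ of the form
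\[
\bigvee_{v\in Q}\bigl[(A\xi)_v\ge\tau_v\bigr],\qquad \tau_v\in[B].
\]
As $(A\xi)_v<B$, choosing $\tau_v=B$ leaves $v$ out of the clause.

\begin{lemma}\label{lem:waves}
For any $t$ clauses there are functions $\varphi_v$ such that $b(\xi)=Bt|Q|$ if and only if $\xi$ satisfies every clause. The aggregated model has size at most $B(t|Q|+1)$ and is $p$-separated by $B$ for every odd prime $p$.
\end{lemma}

\begin{proof}
Let $\tau_{v,j}$ be the parameters of clause $j$. For $v\in Q$ let $d_v=|P(v)\cap Q|\ge1$ and
\[
\sigma_{v,j}=(j-1)Bd_v+\tau_{v,j},\qquad \varphi_v(s)=B\cdot|\{j\in[t]\mid s\ge\sigma_{v,j}\}|.
\]
Outside $Q$ let $\varphi_v=0$. The size and the separation are clear. Note that $\sigma_{v,j}\le jBd_v<\sigma_{v,j+1}$. Call $(y_v-\xi_v)/B$ the \emph{level} of $v$ in the least solution $y$.

Suppose that all of $Q$ has level at least $j-1$ and that clause $j$ holds at $v$. Then $(Ay)_v\ge\sigma_{v,j}$, so $v$ has level at least $j$. If $u\in Q$ has a predecessor in $Q$ of level at least $j$, then $(Ay)_u\ge(j-1)Bd_u+B\ge\sigma_{u,j}$, so $u$ has level at least $j$ too. By strong connectivity this extends to all of $Q$. Hence, if every clause holds, all levels equal $t$.

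If clause $j$ fails, then $y'=\xi+(j-1)B\mathbf 1_Q$ satisfies $(j-1)Bd_v\le(Ay')_v<\sigma_{v,j}$ for all $v\in Q$. So $y'$ is a solution, and all levels of the least solution are at most $j-1$.
\end{proof}

In the next reduction a value is represented by one increasing and one decreasing signal, as in~\cite{DKT16}.

\begin{theorem}\label{thm:feedback}
If $k\ge2$ and $r(H)\ge2k$, then $H$ counts $k$-cliques.
\end{theorem}

\begin{proof}
Choose a component $Q$ and an invertible $2k\times2k$ submatrix $M=A[R,C]$ with $R\subseteq Q$. Put $D=2|\det M|$, so that $DM^{-1}$ has even integer entries. Given an odd prime $p$, set $m_v=p-1$ on $C$ and $m_v=0$ elsewhere, and let $B=2kp$. We regard $\xi$ as a vector indexed by $C$. Its weight is $(-1)^{a(\xi)}$ modulo $p$.

Let $c=2\lfloor p/4\rfloor$, and group the coordinates of $M(\xi-c\mathbf 1)$ into pairs $\eta_1,\dots,\eta_k$. Let $S=\{(D\theta,-D\theta)\mid\theta\in[d]\}$, and let $S_{ij}\subseteq S\times S$ correspond to $R_{ij}$. Call $\xi$ \emph{good} if $(\eta_i,\eta_j)\in S_{ij}$ for all $i<j$. The good vectors are
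\[
\xi=c\mathbf 1+DM^{-1}(\theta_1,-\theta_1,\dots,\theta_k,-\theta_k)^{\mathsf T},
\]
where $\theta$ is a solution of the \CLQ instance. They lie in $\{0,\dots,p-1\}^C$ when $p>\Gamma d$, for a suitable $\Gamma$ computable from $M$. Their entries are even, so their total weight is the number of solutions modulo $p$.

Write $S^\uparrow$ for the upward closure of $S$. Since $S$ and $S\times S$ are antichains, the set $S^\uparrow\setminus S$ is upward closed and $S_{ij}^\uparrow\cap(S\times S)=S_{ij}$. The indicator of the good vectors is therefore
\[
\prod_{i}\bigl([\eta_i\in S^\uparrow]-[\eta_i\in S^\uparrow\setminus S]\bigr)\prod_{i<j}\bigl[(\eta_i,\eta_j)\in S_{ij}^\uparrow\bigr].
\]
This expands into $2^k$ signed terms. Each is a conjunction of at most $k^2$ upward closed conditions, and each condition involves at most four coordinates of $A\xi$. Such a condition is a conjunction of at most $B^4$ clauses: for every point $e$ with entries in $\{0,\dots,B-1\}$ that violates it, take $\bigvee_v[(A\xi)_v\ge e_v+1]$. Lemmas~\ref{lem:waves} and~\ref{lem:agg} give the total weight of each term modulo $p$, in time polynomial in $p$ and $|V|$.
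\end{proof}

For concrete patterns the same waves give classical hardness.

\begin{corollary}\label{cor:sharp}
\SAT is \#P-hard, under polynomial time Turing reductions, on societies of directed cycles and on complete multipartite graphs with arcs in both directions.
\end{corollary}

\begin{proof}
Counting the vertex covers, or equivalently the independent sets, of an undirected graph is \#P-hard~\cite{PB83}. Take such a graph on $[\ell]$ with at least one edge. We use a pattern on $[\ell]$ with $m=\mathbf 1$ and $B=\ell+1$, so all weights are $1$. Lemmas~\ref{lem:waves} and~\ref{lem:agg}, applied with the first $\ell$ odd primes, count exactly the vectors that satisfy a list of clauses.

On the directed cycle $(A\xi)_{v+1}=\xi_v$, so one clause for each edge describes the vertex covers. On the loopless complete pattern $(A\xi)_v=a(\xi)-\xi_v$. For $j\in[\ell]$, take the clause $[(A\xi)_u\ge j]\vee[(A\xi)_v\ge j]$ for each edge $uv$. These clauses hold if and only if either $a(\xi)>j$ or $\xi$ is an independent set of size $j$. Subtracting $\sum_{i>j}\binom\ell i$ leaves the number of independent sets of size $j$.
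\end{proof}

\section{The hardness of large clique-width}\label{sec:width}

We now turn to patterns of large clique-width, which may well be acyclic. We first use a grid to impose arbitrary linear relations modulo $2$. Then we pass to the rationals, and finally we encode the construction in an aggregated model.

\subsection{Linear relations modulo two}

Say that a vertex $v$ \emph{owns} the three linear forms $y_v$, $(Ay)_v$ and $y_v+(Ay)_v$ on $\FF_2^V$. Let $M(H)$ be the binary matroid represented by these $3|V|$ labeled forms. For symmetric $A$ it is the isotropic matroid of Traldi~\cite{Tra15}. We say that $H$ \emph{contains an $\ell$-grid} if $M(H)$ has the cycle matroid of the grid on $\{0,\dots,\ell+1\}^2$ as a minor.

\begin{lemma}\label{lem:grid}
If $\cH$ has unbounded clique-width, then for every $\ell$ some $H\in\cH$ contains an $\ell$-grid.
\end{lemma}

\begin{proof}
By (W1) and (W3), it suffices to show that a decomposition of $M(H)$ of width $t$ implies $w_2(H)\le\max(2,4t)$. Recall that $\lambda(X)$ is the dimension of the intersection of the spans of $X$ and of its complement. The set $E_U$ of forms owned by $U\subseteq V$ has rank $|U|+\rk_{\FF_2}A[U,\bar U]$. Hence $\lambda(E_U)=\rho_2(U)$.

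Place each $v\in V$ at the median node of its three leaves. Consider an edge of the tree, and let $X$ be the set of forms and $U$ the set of vertices on one side of it. Each vertex has at least two of its forms on its own side, and any two span the third. So $\rho_2(U)\le\lambda(X)\le t$.

Next consider the vertices placed at one node. Each of their forms lies in the span of one of the three branches at that node, and also in the span of the union of the other two. All these forms together thus have rank at most $3t$. Subdivide an incident edge repeatedly, next to the node, and hang these vertices from the new nodes. Do this at every node, and prune the old leaves. Every cut of the resulting decomposition of $V$ either isolates a vertex, or arises from a cut $(U,\bar U)$ as above by moving across some vertices placed at a single node. In the first case $\rho_2\le2$, and in the second $\rho_2\le t+3t$.
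\end{proof}

A \emph{local system with $t$ layers} has an unknown matrix $Y\in\FF_2^{V\times t}$, whose columns are the layers. For each $v\in V$ it imposes homogeneous linear equations on the entries of the two rows $Y_v$ and $(AY)_v$. It is essential that the number of layers in the next lemma does not depend on $K$.

\begin{lemma}\label{lem:local}
If $H$ contains a $96K$-grid, then there is a set $Z\subseteq V$ of size $K$ with the following property. For every subspace $\cU\subseteq\FF_2^Z$ there is a local system with $9$ layers such that, as $Y$ ranges over its solutions, the last column of $AY$ restricted to $Z$ ranges exactly over $\cU$.
\end{lemma}

\begin{proof}
Let $\ell=96K$. Identify the edges of the grid with forms of $M(H)$, and let $C_0$ be the set of contracted forms. As $y$ ranges over the common kernel of $C_0$, the vector $(e(y))_e$ ranges over the row space of a binary representation of the minor. This is the cut space of the grid, formed by the vectors $(\pi(s)+\pi(s'))_{ss'}$ where $\pi$ assigns a bit to each grid point.

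\smallskip\noindent\textbf{Step 1: storing bits.}
Divide the interior points $[\ell]^2$ into four classes according to the parities of their coordinates. For a class $O$, take a layer $y$ with the equations $e(y)=0$ for $e\in C_0$ and for all edges $e$ with no end in $O$. These equations are local. The grid minus $O$ is connected, because each of its points lies on the boundary or on a full row or column that avoids $O$. So we may take $\pi=0$ outside $O$. The layer then stores an arbitrary bit at each point of $O$, and this bit equals $e(y)$ for every incident edge $e$.

With two layers for each class, every interior point $(i,j)$ stores two free bits $\alpha_{ij}$ and $\beta_{ij}$. A linear equation in the bits stored at the ends of an edge is a local equation at the owner of that edge.

\smallskip\noindent\textbf{Step 2: imposing a subspace.}
For a binary $\ell\times\ell$ matrix $\Lambda$, add the local equations
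\[
\alpha_{ij}=\alpha_{i+1,j},\qquad \beta_{i1}=\Lambda_{i1}\alpha_{i1},\qquad \beta_{ij}=\beta_{i,j-1}+\Lambda_{ij}\alpha_{ij},\qquad\beta_{i\ell}=0,
\]
whenever the indices lie in $[\ell]$. Then $(\alpha_{1j})_j$ ranges exactly over $\ker\Lambda$. The bit $\alpha_{1j}$ can be read on the edge between $(0,j)$ and $(1,j)$. A vertex owns at most three forms, so $32K$ of these edges have distinct owners. Let $Z_0$ be the set of these owners, and let $\tau_v$ be the bit read by $v\in Z_0$. By choosing $\Lambda$, we can make $\tau$ range over any subspace of $\FF_2^{Z_0}$.

\smallskip\noindent\textbf{Step 3: a cut of large rank.}
Divide $Z_0$ into halves $Z_1$ and $Z_2$. Impose the subspace, of dimension $16K$, on which $\tau$ takes the same values on both halves under a fixed bijection. The solutions with
\[
A[Z_1,\bar Z_1]\,Y_{\bar Z_1}=0\quad\text{and}\quad A[\bar Z_1,Z_1]\,Y_{Z_1}=0
\]
have codimension at most $8\rho_2(Z_1)$ among all solutions. Take one of them, and replace its rows outside $Z_1$ by zero. The rows $Y_v$ and $(AY)_v$ are unchanged for $v\in Z_1$ and vanish for all other $v$, so we get another solution. It has $\tau=0$ on $Z_2$, and hence on $Z_1$. Thus the original solution also has $\tau=0$. It follows that $16K\le8\rho_2(Z_1)$, so $A[Z_1,\bar Z_1]$ or $A[\bar Z_1,Z_1]$ contains a $K\times K$ submatrix $A[Z,C]$ that is invertible over $\FF_2$.

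\smallskip\noindent\textbf{Step 4: the ninth layer $y$.}
If $Z\subseteq Z_1$, let $\tau_Z$ range over $\cU$ and impose $(Ay)_v=\tau_v$ for $v\in Z$. These equations can be solved for every $\tau$. If $C\subseteq Z_1$, let $\tau_C$ range over $A[Z,C]^{-1}\cU$, and impose $y_v=\tau_v$ on $C$ and $y_v=0$ elsewhere. In both cases $(Ay)_Z$ ranges over $\cU$.
\end{proof}

\subsection{Linear relations over the rationals}

The equations of a local system use the row $Y_v$, but a block can only react to what it receives. The following notion respects this restriction.

\begin{definition}
A \emph{protocol with $h$ channels} consists of a set $\Omega\subseteq V\times[h]$ and a matrix $L_v\in\{0,1\}^{h\times h}$ for each $v\in V$. A \emph{state} is a $V\times h$ matrix $\zeta$ that vanishes outside $\Omega$. The \emph{view} of $v$ is the pair of row vectors
\[
g_v=(A\zeta)_v,\qquad g'_v=\sum_{u\in P(v)}g_uL_u.
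\]
A linear function of $\zeta$ is \emph{visible at $v$} if it is a linear combination of the entries of this view. A \emph{test} is a function visible at some vertex, and a state \emph{passes} it if the function vanishes.
\end{definition}

We consider states over $\FF_2$ and over $\QQ$. Protocols can be run in parallel by placing their channels side by side. Congruences modulo $2$ refer to the ring of rationals with odd denominator.

\begin{lemma}\label{lem:lift}
Let $Z$ be as in Lemma~\ref{lem:local}, let $I,J\subseteq Z$ be disjoint, and let $\Lambda\in\{0,1\}^{J\times I}$. There are a protocol with $521$ channels, a set of tests, functions $o_v$ visible at $v$ for $v\in I\cup J$, and a matrix $\tilde\Lambda\equiv\Lambda\pmod 2$ with the following property. For each $x\in\QQ^I$, exactly one rational state passes the tests and has $o_I=x$, and this state has $o_J=\tilde\Lambda x$.
\end{lemma}

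\begin{proof}
We first work over $\FF_2$. Take the local system for $\cU=\{u\mid u_J=\Lambda u_I\}$. Its equations at $v$ say that $((AY)_v,Y_v)$ belongs to a subspace $W_v\subseteq\FF_2^9\times\FF_2^9$. Let $D_v$ be the projection of $W_v$ on the first factor. Choose a $9\times9$ matrix $L_v$ with $(s,sL_v)\in W_v$ for all $s\in D_v$.

The protocol has nine main channels, in which $\Omega$ contains every vertex. It has one more channel for each $\kappa\in\FF_2^9$, with $(v,\kappa)\in\Omega$ if and only if $(0,\kappa)\in W_v$. The matrices $L_v$ act on the main channels and are padded with zeros. Let $s_v$ and $s_v'$ be the parts of $g_v$ and $g'_v$ in the main channels. Given a state, define
\[
Y_v=s_vL_v+\sum_\kappa\zeta_{v,\kappa}\,\kappa,\qquad\text{so that}\qquad (AY)_v=s'_v+\sum_\kappa g_{v,\kappa}\,\kappa .
\]
Thus $(AY)_v$ is visible at $v$. The tests at $v$ require $s_v\in D_v$ and $s_v=(AY)_v$, and $o_v$ is the last entry of $s_v$.

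If all the tests are passed, then $Y$ solves the local system. Conversely, every solution $Y$ arises in this way. Put $Y$ in the main channels, set $\zeta_{v,\kappa}=1$ for $\kappa=Y_v-(AY)_vL_v$, and set the other entries to $0$. So, on the binary states that pass the tests, $o_I$ is arbitrary and $o_J=\Lambda o_I$.

Keep only a basis of the tests. Together with the functions $o_v$, $v\in I$, they are then linearly independent over $\FF_2$. Shrink $\Omega$ to a set of columns on which their matrix is square and invertible. Now read all the coefficients of the protocol, of the tests and of the functions $o_v$ as integers $0$ and $1$. The square matrix becomes an integer matrix with odd determinant. Hence each $x\in\QQ^I$ determines a unique rational state that passes the tests and has $o_I=x$. This state is given by a matrix with odd denominators, and so is $o_J=\tilde\Lambda x$. For integer $x$, the state reduces modulo $2$ to a binary state that passes the tests. Therefore $\tilde\Lambda\equiv\Lambda\pmod2$.
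\end{proof}

We have no further control over $\tilde\Lambda-\Lambda$. The next lemma cancels this error. The idea is to make the output depend on free parameters through a linear map that is invertible modulo $2$, because invertibility survives the lifting.

\begin{lemma}\label{lem:exact}
Let $k\ge2$ and $K=k+(k+1)\binom k2$, and let $H$ contain a $96K$-grid. There are a protocol with $1563$ channels, a set of tests, and a linear bijection $x\mapsto\zeta(x)$ from $\QQ^k$ onto the rational states that pass the tests, with the following property. For all $i<j$, some vertex $v_{ij}$ has two visible functions whose values at $\zeta(x)$ are $x_i$ and $x_j$, for every $x$.
\end{lemma}

\begin{proof}
Partition $Z$ into sets $I$, $J$ and $W$, identified with $[k]$, with the set of pairs $i<j$, and with $J\times I$, respectively. Define $0/1$ matrices by
\[
(\Lambda_1x)_{(e,i)}=x_i,\qquad(\Lambda_2u)_e=\sum_{i\in I}u_{(e,i)}\qquad(e\in J,\ i\in I).
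\]
For $\delta\in\QQ^W$, the entry $(e,i)$ of $\Lambda_2\diag(\delta)\Lambda_1$ is $\delta_{(e,i)}$. Let $\tilde\Lambda_1$ and $\tilde\Lambda_2$ be given by Lemma~\ref{lem:lift}. The matrix of the linear map
\[
\QQ^W\to\QQ^{J\times I},\qquad\delta\mapsto\tilde\Lambda_2\diag(\delta)\tilde\Lambda_1
\]
is congruent to the identity modulo $2$, so the map is invertible. Choose $\delta'$ and $\delta''$ whose images are the matrices that send $x$ to $(x_i)_{i<j}$ and to $(x_j)_{i<j}$, respectively.

Run in parallel the protocol for $\Lambda_1$, with functions $o$, and two copies of the protocol for $\Lambda_2$, with functions $o'$ and $o''$. Keep their tests, and at each $v\in W$ add the tests $o'_v-\delta'_vo_v$ and $o''_v-\delta''_vo_v$. The value $o_I=x$ determines the state of the first protocol. This fixes $o'_W$ and $o''_W$, which determine the other two states. At the vertex of $J$ that represents the pair $i<j$, we get $o'=x_i$ and $o''=x_j$.
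\end{proof}

\subsection{From protocols to influence}

It remains to run a protocol with nondecreasing functions of polynomial size. We store the state, the messages $g_uL_u$ and the verdicts in three separate ranges of digits.

\begin{lemma}\label{lem:digits}
Consider a protocol with $h$ channels in which each vertex accepts a given set of views, and an odd prime $p>h|V|^2$. There is a $p$-separated aggregated model of size $p^{O(h)}$ whose numbers $E_b$ determine
\[
\sum_\eta(-1)^{|\eta|}\bmod p.
\]
Here $\eta$ ranges over the states in $\{0,\dots,p-1\}^\Omega$ that every vertex accepts, and $|\eta|$ is the sum of the entries. Given membership tests for the accepted views, the construction and the recovery of the sum take time $p^{O(h)}$.
\end{lemma}

\begin{proof}
For states in $\{0,\dots,p-1\}^\Omega$, the entries of $g_v$ are at most $|V|(p-1)$, and those of $g'_v$ are at most $h|V|^2(p-1)<p^2$. Encode a row $g$ as $\code g=\sum_{t=1}^hg_tp^{2(t-1)}$, and let $S=p^{2h}$. Then $|V|<S$, and both parts of a view have codes smaller than $S$.

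For $0\le e<S$, let $\psi_v(e)=\code{gL_v}$ if $e=\code g$ for a row $g$ with entries in $\{0,\dots,|V|(p-1)\}$, and let $\psi_v(e)=0$ otherwise. For $0\le e<S^4$, let $\chi_v(e)=0$ if $v$ accepts the view with codes $\lfloor e/S^3\rfloor$ and $e\bmod S$, and let $\chi_v(e)=1$ otherwise. On these ranges define
\[
\mu_v(e)=Se+\psi_v(e),\qquad\nu_v(e)=Se+\chi_v(e)-\chi_v(0),
\]
and extend both functions to $\NN$ by their last values. They are nondecreasing and vanish at $0$, with $\mu_v<S^2$ and $\nu_v<S^5$. The aggregated model is
\[
m_v=S^9\sum_{t:\,(v,t)\in\Omega}(p-1)p^{2(t-1)},\qquad
\varphi_v(s)=S^6\mu_v(\lfloor s/S^9\rfloor)+\nu_v(\lfloor s/S^6\rfloor).
\]
By Lucas' theorem, the weight of $\xi$ is nonzero modulo $p$ exactly when $\xi_v=S^9\code{\eta_v}$ for all $v$, for a state $\eta\in\{0,\dots,p-1\}^\Omega$. In that case it is $(-1)^{|\eta|}$. Since $\varphi_v<S^8$, we have $b(\xi)<S^9$, and the model is $p$-separated by $S^9$.

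Fix such a $\xi$, let $y$ be the least solution, and put $s=Ay$. The functions $\varphi_u$ contribute less than $S^9$ to $s_v$, so $\lfloor s_v/S^9\rfloor=\code{g_v}$ for every $v$. The functions $\nu_u$ contribute less than $S^6$, so
\[
\lfloor s_v/S^6\rfloor=S^3\code{g_v}+\sum_{u\in P(v)}\mu_u(\code{g_u}).
\]
The last sum is smaller than $S^3$ and congruent to $\code{g'_v}$ modulo $S$. Thus $\chi_v$ is evaluated on the true view of $v$. Consequently $b(\xi)+\sum_v\chi_v(0)$ is congruent modulo $S$ to the number of rejecting vertices, which is smaller than $S$. The required value is the sum of the $E_b$ with $b\equiv-\sum_v\chi_v(0)\pmod S$.
\end{proof}

\begin{theorem}\label{thm:width}
If $k\ge2$ and $H$ contains a $96K$-grid, where $K=k+(k+1)\binom k2$, then $H$ counts $k$-cliques.
\end{theorem}

\begin{proof}
Compute the protocol of Lemma~\ref{lem:exact}, and a positive integer $D$ such that $\zeta(Dx)$ has even integer entries for every integer vector $x$. This takes time depending only on $H$. Given an instance of \CLQ, let each vertex require that its tests are passed. Let $v_{ij}$ also require that its two visible values form a pair in $D\cdot R_{ij}$. The rational states that meet all requirements are exactly the $\zeta(D\theta)$ with $\theta$ a solution of the instance.

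Given a prime $p$, let $c=2\lfloor p/4\rfloor$, and let a vertex accept its view of $\eta$ if $\eta-c\mathbf 1_\Omega$ meets its requirements. This is well defined because views are linear in the state. For a suitable $\Gamma$ computable from $H$ and all $p>\Gamma d$, the hypothesis of Lemma~\ref{lem:digits} holds and all the states $\zeta(D\theta)+c\mathbf 1_\Omega$ lie in $\{0,\dots,p-1\}^\Omega$. Their entries are even, so the sum in that lemma is the number of solutions modulo $p$. As $h=1563$ is an absolute constant, Lemma~\ref{lem:agg} computes it in time $g(H)p^{O(1)}$.
\end{proof}

\section{Influence models of bounded width and feedback rank}\label{sec:alg}

In this section $V$ is the set of $n$ actors. A \emph{completion} of $G$ is obtained by adding loops at some actors. Loops do not change the spread of influence, because an inactive actor receives nothing from its own loop. We fix a completion, with matrix $A$ and feedback rank at most $r$, where $r\ge1$.

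We count initial sets according to their spread. Each actor has two weights $\pi_i(0),\pi_i(1)\in\{0,1\}$, which say whether it may be initially inactive and initially active. For $X\subseteq S$ put $\pi_S(X)=\prod_{i\in S}\pi_i([i\in X])$. We also define
\[
\omega_i(y,s)=\begin{cases}y&\text{if }s\ge f(i),\\ \pi_i(y)&\text{otherwise,}\end{cases}\qquad y\in\{0,1\},\ s\in\NN.
\]

We begin with a single component $Q$. For $S\subseteq Q$ and $s\in\NN^Q$, let
\[
\iota(S)=A[Q,Q]\mathbf 1_S,\qquad T(s)=\{i\in Q\mid s_i\ge f(i)\}.
\]
Given an outside influence $o\in\NN^Q$, call $S$ \emph{$o$-closed} if $T(o+\iota(S))\subseteq S$. The spread $F_o(X)$ of $X\subseteq Q$ is its least $o$-closed superset.

Let $\cS_Q$ be the set of vectors $s\in\{0,\dots,n\}^Q$ that lie in the column space of $A[Q,V]$ and satisfy $s\ge\iota(T(s))$. A vector of this space is determined by at most $r$ fixed coordinates, so $|\cS_Q|\le(n+1)^r$. For $s\in\cS_Q$ and $T=T(s)$, define
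\[
W_Q(s)=\sum\bigl\{\pi_T(X)\bigm| X\subseteq T,\ F_{s-\iota(T)}(X)=T\bigr\}.
\]
For $s\notin\cS_Q$ let $W_Q(s)=0$.

\begin{lemma}\label{lem:factor}
Let $o\in\NN^Q$, and let $Y\subseteq Q$ have indicator vector $y$. Suppose that $s=o+\iota(Y)$ lies in the column space of $A[Q,V]$ and has entries at most $n$. If $Y\cup T(s)\subseteq S\subseteq Q$, then
\[
\sum_{X:\,F_o(X)=Y}\pi_S(X)=W_Q(s)\prod_{i\in S}\omega_i(y_i,s_i).
\]
\end{lemma}

\begin{proof}
Let $T=T(s)$. If $T\not\subseteq Y$, then $Y$ is not $o$-closed and both sides vanish. So assume $T\subseteq Y$. Then $s\in\cS_Q$. Put $D=Y\setminus T$ and $o'=o+\iota(D)=s-\iota(T)$.

For $i\in D$, the set $Y\setminus\{i\}$ is $o$-closed. Hence $F_o(X)=Y$ forces $X=X'\cup D$ with $X'\subseteq T$. For every $T'\subseteq T$ we have $o+\iota(T'\cup D)=o'+\iota(T')\le s$, so only actors of $T$ reach their labels under this vector. Thus $T'\cup D$ is $o$-closed if and only if $T'$ is $o'$-closed. It follows that $F_o(X'\cup D)=Y$ if and only if $F_{o'}(X')=T$. Summing over $X'$ gives $W_Q(s)\prod_{i\in S\setminus T}\pi_i(y_i)$, as required.
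\end{proof}

We compute $W_Q$ by subtracting the initial sets whose spread stops early. Laurence et al.~\cite{LYMD18} use such a recursion over all subsets of vertices. Here it runs over $\cS_Q$ only.

\begin{lemma}\label{lem:W}
All the values $W_Q(s)$, $s\in\cS_Q$, can be computed in time $n^{O(r)}$.
\end{lemma}

\begin{proof}
For $s\in\cS_Q$, let $S=T(s)$ and $o=s-\iota(S)$. The set $S$ is $o$-closed, so every $X\subseteq S$ has spread $Y\subseteq S$. The vector $t=o+\iota(Y)$ lies in the column space of $A[Q,V]$ and satisfies $t\le s$, so $T(t)\subseteq S$. Lemma~\ref{lem:factor} gives
\[
\prod_{i\in S}\bigl(\pi_i(0)+\pi_i(1)\bigr)=\sum_{\substack{t\in\cS_Q\\ t\le s}}W_Q(t)\sum_{\substack{Y\subseteq S\\ \iota(Y)=t-o}}\ \prod_{i\in S}\omega_i(y_i,t_i).
\]
Each inner sum is computed by scanning the actors of $S$ and tabulating the partial value of $\iota(Y)$, for which there are at most $(n+1)^r$ possibilities. For $t=s$ only $Y=S$ contributes, and the inner sum is $1$. So the identity gives $W_Q(s)$ from the values at smaller vectors.
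\end{proof}

A set $U\subseteq V$ \emph{splits} a component that meets both $U$ and $\bar U$.

\begin{lemma}\label{lem:split}
A set $U$ splits at most $\rho(U)$ components.
\end{lemma}

\begin{proof}
Each split component contains an arc from $\bar U$ to $U$. Choose one in each, and list them in a topological order of the components. Their heads and tails index a triangular submatrix of $A[U,\bar U]$ with ones on the diagonal.
\end{proof}

\begin{theorem}\label{thm:alg}
Let $w,r\ge1$. On graphs $G$ with $w(G)\le w$ that have a completion of feedback rank at most $r$, \SAT can be solved in time $n^{O(wr)}$.
\end{theorem}

\begin{proof}
We first find a completion. In each component, try every set of at most $r$ actors and every choice of their loops. Check whether each other actor of the component has a choice that puts its row in the span of the selected rows. A loop affects only its own row, so this takes time $n^{O(r)}$. By (W2) we also find a decomposition with $\rho\le w$ on all its cuts, and we root it at a new node on one of its edges.

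Let $i_0$ be the given actor. For $\epsilon\in\{0,1\}$ we compute the polynomial
\[
\Phi_\epsilon(z)=\sum_{x:\,x_{i_0}=\epsilon}z^{\sum_ic_i}.
\]
Then $\Sat(i_0)$ is the sum of the coefficients of $\Phi_1$ of degree at least $q$ and those of $\Phi_0$ of degree less than $q$.

Let $D_{i_0}=\{\epsilon\}$, and $D_i=\{0,1\}$ for $i\neq i_0$. For a player, put $\pi_i(x)=[x\in D_i]$ and $\gamma_i(y,s)=z^y$. For a non-player, put $\pi_i(0)=1$, $\pi_i(1)=0$ and $\gamma_i(y,s)=\sum_{x_i\in D_i}z^{c_i}$. In either model $c_i$ is determined by $x_i$, the activation status $y$, and $n_i^+=s-A_{ii}y$.

By induction along a topological order, $F(X)=Y$ holds if and only if every component $Q$ satisfies $F_o(X\cap Q)=Y\cap Q$ with $o=A[Q,\bar Q]\mathbf 1_{Y\setminus Q}$. Lemma~\ref{lem:factor} with $S=Q$ therefore gives
\[
\Phi_\epsilon=\sum_{y\in\{0,1\}^V}\Psi_V(y,Ay),\qquad\text{where}\quad
\Psi_U(y,s)=\prod_{Q\subseteq U}W_Q(s_Q)\prod_{i\in U}\omega_i(y_i,s_i)\gamma_i(y_i,s_i).
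\]

We evaluate this sum along the decomposition. Let $U$ be the set of leaves below a node. Its table is indexed by triples $(\alpha,\beta,\sigma)$, where
\begin{itemize}
\item $\alpha\in\{0,\dots,|U|\}^{\bar U}$ lies in the column space of $A[\bar U,U]$ (the influence sent by $U$);
\item $\beta\in\{0,\dots,|\bar U|\}^{U}$ lies in the column space of $A[U,\bar U]$ (the influence received by $U$);
\item $\sigma$ assigns a vector $\sigma_Q\in\cS_Q$ to each component $Q$ split by $U$.
\end{itemize}
By Lemma~\ref{lem:split} there are at most $(n+1)^{w+wr}$ triples. The entry is the sum of $\Psi_U(y,s)$, with $s=A[U,U]y+\beta$, over those $y\in\{0,1\}^U$ for which $A[\bar U,U]y=\alpha$ and $s$ agrees with each $\sigma_Q$ on $Q\cap U$. The table of a leaf is computed directly, and the only entry at the root is $\Phi_\epsilon$.

Let a node have children with leaf sets $U_1$ and $U_2$. Enumerate $\beta$, $\alpha_1$, $\alpha_2$, and one vector $\sigma_Q$ for each component split by $U_1$ or $U_2$. These include the components split by $U$. Put
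\[
\beta_1=\beta|_{U_1}+\alpha_2|_{U_1},\qquad\beta_2=\beta|_{U_2}+\alpha_1|_{U_2},\qquad\alpha=\alpha_1|_{\bar U}+\alpha_2|_{\bar U}.
\]
Multiply the two corresponding entries of the children, and the factors $W_Q(\sigma_Q)$ of the enumerated components that are contained in $U$. Add the product to the entry of $U$ given by $\alpha$, $\beta$ and the remaining vectors $\sigma_Q$. For a fixed entry of $U$, a vector $y$ with nonzero contribution determines all the enumerated data, so it is counted exactly once.

The polynomials have degree at most $n$ and coefficients of $O(n)$ bits. Together with Lemma~\ref{lem:W}, this gives the stated running time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $G$ be a society of $H$. Add loops to the actors of the blocks whose vertex has a loop. The matrix of this completion is that of $H$ with repeated rows and columns, and each component of $G$ lies over a component of $H$. So its feedback rank is at most $r(H)$. Replace each leaf of an optimal decomposition of $H$ by a tree on the corresponding block. The old cuts keep their value of $\rho$, and a subset of a block has $\rho\le2$. Hence $w(G)\le\max(2,w(H))$. Part~1 follows from (W1) and Theorem~\ref{thm:alg}.

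For part~2, given $k$, enumerate $\cH$ until a pattern appears that satisfies the hypothesis of Theorem~\ref{thm:feedback} or of Theorem~\ref{thm:width}. Both hypotheses are decidable. The search ends because the feedback rank is unbounded or Lemma~\ref{lem:grid} applies. The pattern is a computable function of $k$ and it counts $k$-cliques, which gives the reduction from \CLQ.
\end{proof}

The boundary takes a simpler form when influence never returns, and when it is always mutual.

\begin{corollary}
Assume $\mathrm{FPT}\ne\#\mathrm{W}[1]$, and let $\cH$ be recursively enumerable. If its patterns are acyclic, then \textup{\textsc{Satisfaction}}$(\cH)$ is polynomial time solvable if and only if they have bounded clique-width. If they are symmetric, it is polynomial time solvable if and only if the matrices of their connected components have bounded rank.
\end{corollary}

\begin{proof}
Acyclic patterns have $r(H)\le1$. For a symmetric pattern, $r(H)$ is the largest rank of a connected component, and decomposing each component separately gives $w(H)\le2r(H)$.
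\end{proof}

For strongly connected patterns we also determine the exponent, up to a constant factor.

\begin{corollary}\label{cor:eth}
On the societies of a strongly connected pattern whose matrix has rank $r\ge1$, \SAT can be solved in time $n^{O(r)}$. Under ETH there are absolute constants $\delta>0$ and $r_0$ such that, for every such pattern with $r\ge r_0$, it cannot be solved in time $O(n^{\delta r})$.
\end{corollary}

\begin{proof}
The societies are strongly connected, and all their cuts have $\rho\le2r$. So any decomposition can be used in the proof of Theorem~\ref{thm:alg}, and the tables have $n^{O(r)}$ entries.

For the lower bound, apply Theorem~\ref{thm:feedback} with $k=\lfloor r/2\rfloor$. For a fixed pattern the reduction takes time $O(d^c)$, where $c$ is absolute. An $O(n^{\delta r})$ algorithm would solve \CLQ with this $k$ in time $O(d^{c+c\delta r})$. For small $\delta$ and large $r$, this contradicts ETH.
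\end{proof}

\section{Conclusions and open problems}

Assuming $\mathrm{FPT}\neq\#\mathrm{W}[1]$, we have determined the recursively enumerable classes of patterns whose societies admit a polynomial time algorithm for the satisfaction measure, the Rae index and the Banzhaf value. Clique-width measures the information that crosses a cut of the society. Feedback rank accounts for the additional information that is exchanged when influence returns many times to the same blocks. The choice between oblivious and non-oblivious actors does not move the boundary.

Several questions remain. Our reductions give different labels to actors of the same block, and they mix players and non-players within a block. The classification is open when all actors follow the same fractional threshold, as in the opinion leader-follower models, and when the players must be exactly the actors without predecessors. In these settings Theorem~\ref{thm:alg} still applies, but there may be further tractable classes. Classes in which actors cannot be replicated are not classified either.

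The proof of Theorem~\ref{thm:main} relies on exact counting modulo primes. It does not settle the boundary for approximating the Banzhaf value within a factor, or for deciding whether this value is zero. Finally, we do not know whether the product $wr$ in the exponent of Theorem~\ref{thm:alg} is necessary, or whether a bound as tight as Corollary~\ref{cor:eth} holds for acyclic patterns in terms of $w(H)$.

\end{document}
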